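# Boundary Effects and the Minimax Rate for Choosing the Smoothing Parameter of a Spline

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper determines the rate at which the data can locate the best smoothing parameter of a thin plate spline. The errors are Gaussian, the domain is smooth and of any dimension, and the loss is the average squared error at the design points. The answer is governed by the boundary. For a sufficiently smooth function, generalized cross-validation attains the best rate if the spline has no boundary effect, and misses it by a power of $n$ if it has one.

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with $C^\infty$ boundary. The observations are

$$x_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the $t_i\in\overline\Omega$ are distinct and the $\varepsilon_i$ are independent $N(0,\sigma^2)$. Functions are identified with their vectors of values when convenient. We write $\|f\|^2=n^{-1}\sum f(t_i)^2$, with inner product $\langle\cdot,\cdot\rangle$.

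For an integer $m>d/2$, the smoothing spline of order $m$ minimizes

$$\|f-x\|^2+\lambda J_m(f),\qquad J_m(f)=\int_{\mathbb R^d}|D^mf|^2,\tag{2}$$

where $D^mf$ is the tensor of derivatives of order $m$. For $d=1$ this is the natural smoothing spline. Denote its fitted values by $S_\lambda x$, and put

$$L(\lambda)=\|S_\lambda x-g\|^2,\qquad R(\lambda)=EL(\lambda).$$

All minimizations in $\lambda$ are over $[1/n,1]$. If $\lambda^*$ minimizes $L$, the *regret* of a data-based choice $\hat\lambda$ is

$$\operatorname{reg}(\hat\lambda)=L(\hat\lambda)-L(\lambda^*).\tag{3}$$

The standard choice is the minimizer $\lambda_G$ of the generalized cross-validation (GCV) function [3],

$$G(\lambda)=\|x-S_\lambda x\|^2/(1-n^{-1}\operatorname{tr}S_\lambda)^2 .$$

Rice and Rosenblatt [15, 16] showed that the boundary behavior of $g$ sets the rate of convergence of a univariate smoothing spline. In [15] they suggested that it may also dominate cross-validation, and that its influence should persist in several dimensions. Li [13] proved that GCV is optimal to first order, in the sense that $L(\lambda_G)/L(\lambda^*)\to1$.

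The finer question of how small the regret can be has been studied for kernel estimates without boundary effects. Härdle, Hall and Marron [8] found that cross-validation has regret of order $1/n$ and relative bandwidth error of order $n^{-1/10}$. Hall and Marron [6] showed, for densities, that no selector improves on this relative error, even under very strong smoothness assumptions. Hall and Johnstone [5] found the best constant.

We show that a boundary effect removes the $1/n$ barrier, and we find the rate that replaces it.

## 2. Statement and Discussion of Results

We assume that the design has a limiting density $p$, continuous and positive on $\overline\Omega$, in the following sense. There are random points $Z$, with density $p$, and $Z'$, uniform on $\{t_1,\dots,t_n\}$, such that

$$|Z-Z'|\le\ell_n=o(n^{-1/(2m)}).\tag{4}$$

This holds for the equally spaced design of [15]. If $m\ge2$, it holds almost surely for an independent sample from $p$, by [4] when $d\ge2$ and by the quantile transformation when $d=1$. Our statements are conditional on the design.

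Write $J=J_m$, and $J(\cdot,\cdot)$ for its bilinear form. Let $\bar g$ be the extension of $g$ to $\mathbb R^d$ that minimizes $J$. Then $J(\bar g,e)$ depends only on the restriction of $e$ to $\Omega$. If $g\in C^\infty(\overline\Omega)$, then $\bar g$ is polyharmonic outside $\overline\Omega$ and smooth up to the boundary from each side. Integration by parts gives

$$J(\bar g,e)=\int_\Omega e\,(-\Delta)^mg+\sum_{j=0}^{m-1}\int_{\partial\Omega}N_jg\;\partial_\rho^je,\tag{5}$$

where $\rho$ is signed distance along the inward normal and the functions $N_jg$ are smooth. The equations $N_jg=0$ are the natural boundary conditions. For $d=1$, $N_jg=\pm g^{(2m-1-j)}$ at the endpoints.

Suppose $g$ is not a polynomial of degree less than $m$. We say that $g$ has a *boundary effect* if some $N_jg\not\equiv0$. With $j$ the largest such index, put

$$q=1-\frac{2j+1}{2m},\qquad \beta=k_j\int_{\partial\Omega}(N_jg)^2p^{-q},\qquad k_j=\sup_\varphi\frac{\varphi^{(j)}(0)^2}{\int_0^\infty[\varphi^2+(\varphi^{(m)})^2]}.\tag{6}$$

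If there is no boundary effect, put $q=1$ and $\beta=\int_\Omega(\Delta^mg)^2/p$. In both cases $\beta>0$.

Up to sign, $N_{m-1}g$ is the jump of $\partial_\rho^m\bar g$ across $\partial\Omega$. It defines a bounded map $H^s(\Omega)\to L^2(\partial\Omega)$ for $s>m+\frac12$. This map is not zero, as one sees by taking $g=\rho^m$ near the boundary. Thus $q=1/(2m)$ is the generic case.

Fix $s>m+\frac12$ and $M,M'>0$. We consider two kinds of class $\mathcal G$.

**(A)** $\mathcal G=\{g:\|g\|_{H^s}\le M,\ \|N_{m-1}g\|_{L^2(\partial\Omega)}\ge M'\}$, assumed to have nonempty interior in $H^s(\Omega)$. Here $q$ and $\beta$ are given by (6) with $j=m-1$.

**(B)** $\mathcal G=\{g_0+v:\|v\|_{H^s}\le M,\ \|v\|_{L^2}\le Mn^{-1/2}\}$, where $g_0\in C^\infty(\overline\Omega)$ is any function other than a polynomial of degree less than $m$. Here $q$ and $\beta$ are those of $g_0$.

Class (A) gives global minimax statements in the generic case. Class (B) gives local ones for every type of boundary behavior.

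Put

$$\alpha=\frac d{2m},\qquad \nu=1+q,\qquad \omega=\frac{\alpha}{\nu+\alpha},\qquad \gamma=\int_\Omega p^\alpha\int_{\mathbb R^d}\frac{(2\pi)^{-d}\,d\xi}{(1+|\xi|^{2m})^2}.$$

Let $\lambda_n$ be the minimizer, and $R_n$ the minimum, of

$$q\beta\lambda^\nu+\gamma\sigma^2n^{-1}\lambda^{-\alpha}.\tag{7}$$

Thus $\lambda_n\asymp n^{-1/(\nu+\alpha)}$ and $nR_n\asymp n^\omega$.

**Theorem 1.** *Assume (1) and (4). Along any sequence of functions in a class (A) or (B), $\lambda_G/\lambda_n\to1$ in probability, and*

$$n\operatorname{reg}(\lambda_G)\ \xrightarrow{d}\ c_G\,\sigma^2\chi_1^2,\qquad c_G=\frac{\nu+2\alpha+3}{3(\nu+\alpha)}.\tag{8}$$

*Moreover, $(nR_n)^{1/2}\log(\lambda_G/\lambda^*)\xrightarrow{d}N(0,2c_G\sigma^2/(\alpha\nu))$.*

When there is a boundary effect, $\beta$ is unchanged by any smooth modification of $g$ compactly supported in $\Omega$. To first order, then, cross-validation ignores the interior, as anticipated in [15].

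To improve on (8), fix an integer $r\ge s$. Let $P=P_\delta$ be the smoother matrix of the spline of order $r$ with smoothing parameter $\delta^{2r}$. Let $\hat\lambda_\delta$ minimize

$$C(\lambda)=\|S_\lambda x-Px\|^2+\frac{2\hat\sigma^2}{n}\operatorname{tr}(S_\lambda P),\qquad \hat\sigma^2=\frac{n\|x-Px\|^2}{\operatorname{tr}[(I-P)^2]}.\tag{9}$$

This is Mallows' criterion with the data replaced, as a target, by a pilot fit. Pilot fits are familiar from double smoothing [9]. Here the pilot serves to estimate the realized loss $L$ rather than its mean. Define

$$\eta=(1-q)\left(\frac1{\nu+\alpha}-\frac ms\right)_+ .\tag{10}$$

The next two theorems are the main result.

**Theorem 2.** *Assume (1) and (4), and let $\hat\lambda=\hat\lambda_\delta$ with $\delta=n^{-1/(2s)}$. Uniformly over any class (A) or (B),*

$$E\operatorname{reg}(\hat\lambda)=O(n^{-1-\eta}),\qquad E\log^2(\hat\lambda/\lambda^*)=O(n^{-\omega-\eta}).$$

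This selector does not use $\sigma$, $q$, $M$, $M'$ or $g_0$.

**Theorem 3.** *Assume (1) and (4). For each class (A) or (B) there is $c>0$ with the following property. For all large $n$ and every selector $\hat\lambda$, which may depend on $\sigma$ and on the class, some $g\in\mathcal G$ satisfies*

$$\Pr\left\{\operatorname{reg}(\hat\lambda)\ge cn^{-1-\eta},\ \ \log^2(\hat\lambda/\lambda^*)\ge cn^{-\omega-\eta}\right\}\ge c.$$

*For $g_0$ as in (B), the same holds over the family $\{ag_0:|a-1|\le n^{-1/2}\}$, with $\eta$ replaced by $(1-q)/(\nu+\alpha)$.*

In particular, over a class (A),

$$\inf_{\hat\lambda}\sup_{g\in\mathcal G}E\operatorname{reg}(\hat\lambda)\asymp n^{-1-\eta},\qquad \eta=(2m-1)\left(\frac1{2m+d+1}-\frac1{2s}\right)_+ .\tag{11}$$

The order in probability of the regret of GCV is therefore optimal over (A) exactly when $s\le m+(d+1)/2$. Without a boundary effect $\eta=0$, and the $1/n$ barrier holds even if $g$ is known up to a scalar.

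**Corollary.** *Assume (1) and (4).*

(i) *For each integer $r>m$ there is one selector whose expected regret is $O(n^{-1-\eta}\log^4n)$, uniformly over each class (A) with $m+\frac12<s\le r$.*

(ii) *If $\eta>0$, the selector of Theorem 2 satisfies $EL(\hat\lambda)\le\min_\lambda R(\lambda)-c/n$ throughout the class, for some $c>0$ and all large $n$.*

Part (ii) says that the selector does better than the best fixed parameter chosen with full knowledge of $g$. With no assumption on $g$, the bound $\min R+O(1/n)$ can be reached by aggregation [1].

The mechanism is as follows. The only unknown part of the derivative of $L$ is $\langle S_\lambda(I-S_\lambda)x,g\rangle$. A smooth change $v$ in $g$ alters this by about $\lambda J(\bar g,v)$. So, as in [5], choosing $\lambda$ comes down to estimating a roughness functional. An error of size $n^{-1/2}$ in that functional costs a regret of order $\lambda_n^2/(nR_n)$.

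Without a boundary effect $R_n\asymp\lambda_n^2$, and this cost is $1/n$. With one, $R_n$ is much larger than $\lambda_n^2$, while the boundary terms in (5) make the functional harder to estimate. The exponent (10) is the net result.

## 3. Examples

Table I evaluates the formulas for $m=2$. The first three rows concern the cubic spline and the last the planar thin plate spline.

**TABLE I**

| $d$ | Boundary behavior | Order of $R_n$ | $c_G$ | Relative error of $\lambda_G$ | $\eta$ |
|---|---|---|---|---|---|
| 1 | $g''\ne0$ at an end | $n^{-5/6}$ | $19/18$ | $n^{-1/12}$ | $(\frac12-\frac3{2s})_+$ |
| 1 | $g''=0$ at both ends, $g'''\neq0$ at an end | $n^{-7/8}$ | $7/8$ | $n^{-1/16}$ | $(\frac18-\frac1{2s})_+$ |
| 1 | $g''=g'''=0$ at both ends | $n^{-8/9}$ | $22/27$ | $n^{-1/18}$ | $0$ |
| 2 | generic | $n^{-5/7}$ | $1$ | $n^{-1/7}$ | $(\frac37-\frac3{2s})_+$ |

All three test functions of [15] are smooth and belong to the first row. For them GCV locates $\lambda^*$ with relative error of order $n^{-1/12}$ and regret of order $n^{-1}$. For any fixed $s>3$, criterion (9) achieves $n^{-1/3+3/(4s)}$ and $n^{-3/2+3/(2s)}$, respectively. By the last part of Theorem 3, the limiting exponents $1/3$ and $3/2$ cannot be exceeded uniformly even over a one-parameter family.

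## 4. Proofs of Theorems

Throughout, $n$ is large, and Sobolev norms are over $\Omega$ unless indicated. We argue along an arbitrary sequence of functions in the class, which gives uniformity. Write $g=g^\circ+v$, with $v=0$ in case (A) and $g^\circ=g_0$ in case (B).

We use Stein's extension operator [17], and the usual embedding, interpolation, trace and Dirichlet regularity theorems [14]. Two further results are needed.

* *Weyl's law* [2]. The number of eigenvalues at most $a$ of $\int_\Omega|D^mf|^2$ relative to $\int_\Omega pf^2$, on either $H^m(\Omega)$ or $H^m_0(\Omega)$, is asymptotic to $c_Wa^\alpha$ as $a\to\infty$. Here $c_W=(2\pi)^{-d}\operatorname{vol}\{|\xi|\le1\}\int_\Omega p^\alpha$.
* *Hypercontractivity* [10]. A polynomial $X$ of degree at most two in Gaussian variables satisfies $(E|X|^K)^{1/K}\le K(EX^2)^{1/2}$ for $K\ge2$.

Define the symmetric matrix $A$ by $\langle z,Az\rangle=\min\{J(f):f(t_i)=z_i\}$. Then $S=S_\lambda=(I+\lambda A)^{-1}$. Let $a_i$ be the eigenvalues of $A$, let $\theta_i$ be the coordinates of $g^\circ$ in an orthonormal eigenbasis, and put $w_i=\lambda a_i/(1+\lambda a_i)$. We have $R=B^2+V$, where

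$$B^2=\|(I-S)g\|^2,\qquad V=\sigma^2n^{-1}\operatorname{tr}S^2.$$

For an integer $k>d/2$, put

$$Q_{k,h}(f)=\int_\Omega pf^2+h^{2k}J_k(f),\qquad Q^n_{k,h}(f)=\|f\|^2+h^{2k}J_k(f).$$

For $0<h\le1$, the interpolation and embedding inequalities give

$$\sum_{i\le k}h^i\|f\|_{H^i}+h^{d/2}\sup_\Omega|f|\lesssim Q_{k,h}(f)^{1/2}.\tag{12}$$

**Lemma 1.** *Uniformly in $f$ and in $n^{-1/(2m)}\le h\le1$, we have $Q^n_{k,h}(f)=(1+o(1))Q_{k,h}(f)$. In this range the smoother of order $k$ with parameter $h^{2k}$ has trace $O(h^{-d})$. Also $\operatorname{tr}S\asymp\operatorname{tr}S^2\asymp\lambda^{-\alpha}$ on $[1/n,1]$, and $\operatorname{tr}S^2\sim\gamma\lambda^{-\alpha}$ if $\lambda\to0$ and $n\lambda\to\infty$.*

*Proof.* Let $\tilde f$ be the Stein extension of $f|_\Omega$. By the Sobolev and Poincaré inequalities, its squared oscillation on a ball of radius $\ell_n$ is at most a constant times $\sum_{i=1}^k\ell_n^{2i-d}\int|D^i\tilde f|^2$, the integrals being over that ball. Centering the ball at $Z$ and averaging gives

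$$E|f(Z)-f(Z')|^2\lesssim\sum_{i=1}^k\ell_n^{2i}\|f\|_{H^i}^2\lesssim(\ell_n/h)^2Q_{k,h}(f).$$

This proves the first assertion.

The smoother equals $\iota\iota^*$, where $\iota$ is the sampling map on the Hilbert space with squared norm $Q^n_{k,h}$. Its trace is therefore $n^{-1}\sum_i\sup_ff(t_i)^2/Q^n_{k,h}(f)$, which is $O(h^{-d})$ by (12).

The number of $a_i\le a$ is the largest dimension of a space of functions on which $J(f)\le a\|f\|^2$. Apply the first assertion with $h^{2m}=1/a$. It allows $\|f\|^2$ to be replaced by $\int_\Omega pf^2$, and conversely, at the cost of a factor $1+o(1)$ in $a$. The resulting dimension lies between the two counting functions in Weyl's law. Hence

$$\#\{i:a_i\le a\}\sim c_Wa^\alpha\qquad(a\to\infty,\ a\le n).\tag{13}$$

Since also $\operatorname{tr}S^2\ge1$, we get $\operatorname{tr}S^2\gtrsim\lambda^{-\alpha}$. Finally, the terms with $\lambda a_i>K$ contribute at most $K^{-1}\operatorname{tr}S$ to $\operatorname{tr}S^2$. Sum the other terms by (13) and let $K\to\infty$. ∎

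To treat the bias, put $h=\lambda^{1/(2m)}$ and

$$F(\lambda;g)=\lambda\sup_e\,J(\bar g,e)^2/Q_{m,h}(e).$$

The next lemma is a multivariate form of the bias asymptotics in [16]. The use of the minimal extension and its boundary terms comes from work on surface spline approximation [7, 11].

**Lemma 2.** *As $\lambda\to0$, $F(\lambda;g^\circ)\sim\beta\lambda^q$. In case (A) this is uniform over the class.*

*Proof.* We first show that, for smooth $\kappa$ on $\partial\Omega$, $0\le j<m$ and $q=1-(2j+1)/(2m)$,

$$h^{2j+1}\sup_e\frac{\left(\int_{\partial\Omega}\kappa\,\partial_\rho^je\right)^2}{Q_{m,h}(e)}\longrightarrow k_j\int_{\partial\Omega}\kappa^2p^{-q}.\tag{14}$$

By uniform approximation we may suppose $p$ smooth. Use normal coordinates $(y,\rho)$, $y\in\partial\Omega$.

In the collar $0<\rho<Kh$ the Jacobian tends to one. Also $|\partial_\rho^me|\le|D^me|$, because the normals are straight lines. Put

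$$k_{j,K}(c)=\sup_\varphi\ \varphi^{(j)}(0)^2\Big/\int_0^K[c\varphi^2+(\varphi^{(m)})^2].$$

Applying this definition on each normal gives

$$Q_{m,h}(e)\ge(1-o(1))\,h^{2j+1}\int_{\partial\Omega}(\partial^j_\rho e)^2/k_{j,K}(p).$$

By the Cauchy–Schwarz inequality, the upper limit in (14) is at most $\int\kappa^2k_{j,K}(p)$. As $K\to\infty$, $k_{j,K}(c)$ decreases to $k_{j,\infty}(c)$. To see this, normalize the extremals by $\varphi^{(j)}(0)=1$ and take a weak limit on bounded intervals. Scaling gives $k_{j,\infty}(c)=k_jc^{-q}$, and the upper bound follows.

For the lower bound, extend the half-line extremal to $\rho<0$ by its Taylor polynomial of degree $m-1$, smoothly cut off on the scale $K$. This adds $O(1/K)$ to $\int(\varphi^{(m)})^2$. Hence there is $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi^{(j)}(0)=1$ for which

$$\mathcal E=\int_0^\infty\varphi^2+\int_{\mathbb R}(\varphi^{(m)})^2$$

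is arbitrarily close to $1/k_j$. Take

$$e(y,\rho)=\kappa(y)\,p(y)^{(j+1)/(2m)-1}\,\varphi\big(p(y)^{1/(2m)}\rho/h\big).$$

Then $\int\kappa\,\partial_\rho^je=h^{-j}\int\kappa^2p^{-q}$. Only normal differentiation produces a factor $1/h$, so $Q_{m,h}(e)=h(\mathcal E\int\kappa^2p^{-q}+o(1))$. This proves (14).

Now let $g$ be smooth. With respect to $Q_{m,h}$, the volume term in (5) has squared dual norm increasing to $\int(\Delta^mg)^2/p$ as $h\to0$. By (14), the highest nonzero boundary term, if there is one, dominates all the other terms. This proves the lemma in case (B). It also shows that, for every smooth $g$,

$$F(\lambda;g)/h\to k_{m-1}\int_{\partial\Omega}(N_{m-1}g)^2p^{-1/(2m)}.\tag{15}$$

For case (A), fix $s'$ with $m+\frac12<s'<\min(s,m+1)$, and a large ball $\mathbb B\supset\overline\Omega$. The map $g\mapsto\bar g$ is bounded from $H^k(\Omega)$ to $H^k(\mathbb B\setminus\overline\Omega)$ for $k=m$, and by Dirichlet regularity for $k=m+1$. By interpolation it is bounded for $k=s'$. In particular, the right side of (15) is continuous on $H^{s'}$.

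Let $\|g\|_{H^{s'}}\le1$ and $\Phi=\chi D^m\bar g$, where $\chi\in C_c^\infty(\mathbb B)$ equals one near $\overline\Omega$. On each side of $\partial\Omega$, $\Phi$ is the restriction of a function bounded in $H^{s'-m}(\mathbb R^d)$. The trace theorem on parallel surfaces bounds the squared $L^2$ norm of such a function over a thin collar by a constant times the width of the collar. Hence $\|\Phi(\cdot+z)-\Phi\|^2_{L^2(\mathbb R^d)}\lesssim|z|$.

The mollification $\Phi_h$ on the scale $h$ therefore satisfies

$$\|\Phi-\Phi_h\|_{L^2(\mathbb R^d)}+h^m\|D^m\Phi_h\|_{L^2(\mathbb R^d)}\lesssim h^{1/2}.$$

In $J(\bar g,e)$, replace $e$ by a Stein extension of $e|_\Omega$ supported where $\chi=1$. Split $\Phi=(\Phi-\Phi_h)+\Phi_h$ and integrate the second part by parts. By (12),

$$|J(\bar g,e)|\lesssim h^{1/2}\|e\|_{H^m}+h^{1/2-m}\|e\|_{L^2}\lesssim h^{1/2-m}Q_{m,h}(e)^{1/2}.$$

Thus the seminorms $(F/h)^{1/2}$ are equicontinuous on $H^{s'}$. By density, (15) holds uniformly on compact subsets of $H^{s'}$, and hence on bounded subsets of $H^s$. In class (A), $\beta$ lies between two positive constants, which completes the proof. ∎

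Define $F_n(\lambda)$ as $F(\lambda;g^\circ)$ with $Q^n$ in place of $Q$. Substituting $f=\overline{g^\circ}-e$ in (2), with data $g^\circ$, shows that the minimum there is $\lambda[J(\overline{g^\circ})-F_n(\lambda)]$. Computing the same minimum in the eigenbasis gives

$$F_n(\lambda)=c_n+\sum\theta_i^2a_iw_i,\qquad c_n=J(\overline{g^\circ})-\langle g^\circ,Ag^\circ\rangle\ge0.\tag{16}$$

By Lemmas 1 and 2,

$$F_n(\lambda)\lesssim\lambda^q\qquad(1/n\le\lambda\le1).\tag{17}$$

From now on we use the variable $u=\log\lambda$, and primes denote derivatives in $u$. Put

$$u_n=\log\lambda_n,\qquad u^*=\log\lambda^*,\qquad U=[-\log n,0],\qquad U_0=[u_n-1,u_n+1].$$

We have $S'=-W$, where $W=S(I-S)$. For each fixed $k\ge1$, the eigenvalues of $S^{(k)}$ are $O(w_i(1-w_i))$.

**Lemma 3.** *Locally uniformly in $y$, together with all derivatives,*

$$\frac{B^2(u_n+y)}{R_n}\to\frac{\alpha e^{\nu y}}{\nu+\alpha},\qquad\frac{V(u_n+y)}{R_n}\to\frac{\nu e^{-\alpha y}}{\nu+\alpha}.$$

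*Proof.* By (16), $F_n$ is concave in $\lambda$, and the squared bias for $g^\circ$ is $\lambda^2\,dF_n/d\lambda$. At each fixed multiple of $\lambda_n$ we have $F_n\sim\beta\lambda^q$. Concavity permits differentiation, so this squared bias is asymptotic to $q\beta\lambda^\nu$.

Lemma 1 with $h=n^{-1/(2m)}$ gives $\|v\|\lesssim n^{-1/2}=o(R_n^{1/2})$, so the same holds for $g$. Together with the formula for $\operatorname{tr}S^2$, this gives pointwise convergence.

Both $B^2$ and $V$ extend analytically to $\operatorname{Re}\lambda>0$, with moduli at most twice their values at $|\lambda|$. Vitali's theorem gives the rest. ∎

Since $B^2$ increases and $V$ decreases, $R\gtrsim R_n$ everywhere, and $R\ge2R_n$ when $|u-u_n|$ exceeds a fixed constant.

Call a function $\Gamma$ on $U$ *regular* if $|\Gamma^{(k)}-R^{(k)}|\le R/\log n$ for $k=0,1,2$. The sum of the limits in Lemma 3 has positive second derivative and its minimum at zero. So a regular $\Gamma$ has a unique minimizer $u_\Gamma=u_n+o(1)$, and

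$$\Gamma''\asymp R_n\ \text{ on }U_0,\qquad\Gamma(u)-\Gamma(u_\Gamma)\gtrsim R_n\min\{1,(u-u_\Gamma)^2\}\ \text{ on }U.\tag{18}$$

Moreover, $\Gamma''(u)\sim\alpha\nu R_n$ whenever $u-u_n\to0$.

We turn to the pilot. Expanding (9) gives $C=L+Y+\|Px-g\|^2$, where the last term does not depend on $\lambda$ and

$$Y=-2\langle Sx-g,Px-g\rangle+2\hat\sigma^2n^{-1}\operatorname{tr}(SP).$$

Put

$$\zeta(\mu)^2=\frac{R_n}n\min\{1,\lambda_n/\mu\}^{1-q}.$$

By (10), $\zeta(n^{-m/s})^2\asymp R_nn^{-1-\eta}$.

**Lemma 4.** *Let $n^{-1/(2m)}\le\delta\le n^{-1/(2s)}$ and $\mu=\delta^{2m}$. Uniformly in $\delta$,*

$$E[Y^{(k)}(u)]^2\lesssim R(u)/n\qquad(u\in\mathbb R,\ 0\le k\le3),\tag{19}$$

$$E[Y^{(k)}(u)]^2\lesssim\zeta(\mu)^2\qquad(u\in U_0,\ k=1,2).\tag{20}$$

*Proof.* Let $T=(I+\mu A)^{1/2}$ and $b=(P-I)g$. We first show that

$$\|TP\|_{\rm op}\lesssim1,\qquad\|Tb\|\lesssim n^{-1/2}.\tag{21}$$

Extension, Lemma 1 and (12) give

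$$\|Tf\|\lesssim\|f\|_{L^2}+\delta^m\|f\|_{H^m}\lesssim Q^n_{r,\delta}(f)^{1/2}.\tag{22}$$

The pilot spline $f$ for data $z$ has $Q^n_{r,\delta}(f)=\langle z,Pz\rangle\le\|z\|^2$. This gives the first bound in (21).

For the second, extend $g$ and split its Fourier transform at $|\xi|=1/\delta$. Since $m<s\le r$, this gives $g=g_1+g_2$ with

$$\|g_1\|_{L^2}+\delta^m\|g_1\|_{H^m}+\delta^rJ_r(g_2)^{1/2}\lesssim\delta^s\le n^{-1/2}.$$

The first bound and (22) dispose of $g_1$. The pilot spline $f$ for the data $g_2$ satisfies $\|f-g_2\|^2+\delta^{2r}J_r(f)\le\delta^{2r}J_r(g_2)$. Hence $Q^n_{r,\delta}(f-g_2)\lesssim1/n$, and (22) completes the proof of (21).

For a vector $z$ and a matrix $\Psi$, with HS denoting the Hilbert–Schmidt norm,

$$\operatorname{Var}\langle z,\varepsilon\rangle=\frac{\sigma^2\|z\|^2}n,\quad E\langle\varepsilon,\Psi\varepsilon\rangle=\frac{\sigma^2\operatorname{tr}\Psi}n,\quad\operatorname{Var}\langle\varepsilon,\Psi\varepsilon\rangle\le\frac{2\sigma^4\|\Psi\|_{\rm HS}^2}{n^2}.\tag{23}$$

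The last is an equality for symmetric $\Psi$. Since $\operatorname{tr}P\lesssim\delta^{-d}=o(n)$ and $\|b\|\lesssim n^{-1/2}$, it follows that $E(\hat\sigma^2-\sigma^2)^2\lesssim1/n$.

For symmetric $\Psi$ commuting with $A$, let

$$H(z,\Psi)=\langle z+\Psi\varepsilon,\,b+P\varepsilon\rangle-\hat\sigma^2n^{-1}\operatorname{tr}(\Psi P).$$

We claim that

$$EH(z,\Psi)^2\lesssim n^{-1}\|T^{-1}z\|^2+n^{-2}\|T^{-1}\Psi\|^2_{\rm HS}.\tag{24}$$

Apply $T^{-1}$ to the left member of the inner product and $T$ to the right member. With $\sigma^2$ in place of $\hat\sigma^2$, each of the four resulting terms is bounded by (21) and (23), the trace serving to center the quadratic term. The remaining term $(\hat\sigma^2-\sigma^2)n^{-1}\operatorname{tr}(\Psi P)$ is covered by

$$[\operatorname{tr}(\Psi P)]^2\le n\|\Psi P\|_{\rm HS}^2\lesssim n\|T^{-1}\Psi\|_{\rm HS}^2.$$

This proves (24).

Now $Y=-2H((S-I)g,S)$, and $Y^{(k)}=-2H(S^{(k)}g,S^{(k)})$ for $k\ge1$. As $\|T^{-1}\|_{\rm op}\le1$, we obtain (19), and hence (20) when $\mu\le\lambda_n$.

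Let $\mu>\lambda_n$ and $u\in U_0$. By (16) and (17),

$$\|T^{-1}S^{(k)}g^\circ\|^2\lesssim\lambda^2\sum\frac{\theta_i^2a_i^2}{1+\mu a_i}\le\frac{\lambda^2F_n(\mu)}\mu\lesssim R_n(\lambda_n/\mu)^{1-q}.$$

Since $w_i^2\le\lambda a_i$,

$$\|T^{-1}S^{(k)}\|_{\rm HS}^2\lesssim\sum\frac{w_i^2(1-w_i)^2}{1+\mu a_i}\le\frac\lambda\mu\operatorname{tr}S^2\lesssim nR_n\,\lambda_n/\mu .$$

As $\|v\|^2\lesssim1/n$, this also gives $\|T^{-1}S^{(k)}v\|^2\lesssim R_n\lambda_n/\mu$. Substitution in (24) proves (20). ∎

By (23), the bound (19) also holds for

$$X=L-R\qquad\text{and}\qquad Y_0=-2\langle Sx-g,\varepsilon\rangle+2\sigma^2n^{-1}\operatorname{tr}S.$$

All these processes and their derivatives are polynomials of degree at most two in $\varepsilon$. For any such process $\Xi$, on an interval of length between one and two, $\sup|\Xi|\le\int(|\Xi|+|\Xi'|)$. Hypercontractivity gives

$$(E\sup|\Xi|^K)^{1/K}\lesssim K\,\sup(E\Xi^2+E\Xi'^2)^{1/2}\qquad(K\ge2).\tag{25}$$

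Cover $U$ by $O(\log n)$ unit intervals. On each, $R$ varies by a bounded factor, since $|R'|\le2R$. Also $nR\gtrsim n^\omega$. Markov's inequality and (25) then show that

$$L,\ \ L+Y\ \text{ and }\ L+Y_0\ \text{ are regular with probability }1-O(n^{-K})\text{, for every }K.\tag{26}$$

The exceptional event is negligible in the expectations below, because $\sup L\le2\|x\|^2+2\|g\|^2$ has bounded moments and $|u-u^*|\le\log n$ on $U$.

*Proof of Theorem 1.* We linearize at the minimum, as in [8]. Put $\tau=n^{-1}\operatorname{tr}S$ and $D=\|x-Sx\|^2$. Then

$$D+2\sigma^2\tau=\|\varepsilon\|^2+L+Y_0.$$

Hence $G=\|\varepsilon\|^2+L+Y_0+\Theta$, where

$$\Theta=2\tau(D-\sigma^2)+D[(1-\tau)^{-2}-1-2\tau].$$

By Lemma 1, $|\tau'|\le\tau\asymp V$ and $\tau\to0$, uniformly on $U$. By (26), uniformly on $U$, $D-\sigma^2=O_P(n^{-1/2}+R)$ and $D'=O_P(R)$. Therefore

$$|\Theta|+|\Theta'|=O_P\big(\tau(n^{-1/2}+R)\big).$$

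This is $o_P(R)$ on $U$, so $u_G=\log\lambda_G=u_n+o_P(1)$. On $U_0$ it is $o_P((R_n/n)^{1/2})$, because $\nu>\alpha$ gives $R_n=o(n^{-1/2})$.

Use $G'(u_G)=0$, and apply (25) to $Y_0''$. This yields

$$L'(u_G)=-Y_0'(u_n)+o_P((R_n/n)^{1/2}).\tag{27}$$

Now $Y_0'=2\langle Wg,\varepsilon\rangle+2[\langle W\varepsilon,\varepsilon\rangle-\sigma^2n^{-1}\operatorname{tr}W]$. For $w=w_i$ we have $w'=w(1-w)$, and so

$$6w^2(1-w)^2=(w^2)''+(w^2)'=((1-w)^2)''-((1-w)^2)'.$$

By (23) and Lemma 3,

$$\operatorname{Var}Y_0'(u_n)\sim\frac{\sigma^2}{6n}\left[4\nu(\nu+1)B^2+8\alpha(\alpha+1)V\right]\sim2\alpha\nu c_G\sigma^2\frac{R_n}n.$$

In standardized eigencoordinates, the coefficients of the squares in $Y_0'(u_n)$ are $O(1/n)$, which is of smaller order than its standard deviation. Its standardized cumulants of order three and higher therefore tend to zero, and it is asymptotically normal.

Finally, by regularity of $L$,

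$$u_G-u^*=(1+o_P(1))\frac{L'(u_G)}{\alpha\nu R_n},\qquad\operatorname{reg}(\lambda_G)=(1+o_P(1))\frac{L'(u_G)^2}{2\alpha\nu R_n}.$$

The theorem follows from (27). ∎

*Proof of Theorem 2.* On the event (26), $\hat u=\log\hat\lambda$ and $u^*$ lie in the interior of $U_0$. They satisfy $L'(u^*)=0$ and $L'(\hat u)=-Y'(\hat u)$. By (18),

$$|\hat u-u^*|\lesssim R_n^{-1}\sup_{U_0}|Y'|,\qquad\operatorname{reg}(\hat\lambda)\lesssim R_n(\hat u-u^*)^2.\tag{28}$$

By (20) and (25), $E\sup_{U_0}|Y'|^2\lesssim\zeta(n^{-m/s})^2\asymp R_nn^{-1-\eta}$. Both bounds follow. ∎

*Proof of Theorem 3.* In case (A), choose a smooth $g_0$ in the interior of the class. In every case we now take $g^\circ=g_0$ and compare $g_0$ with an alternative $g_0+v$. Both functions will lie in a class of type (B), so (26) applies to each.

We construct $v$, defined on $\mathbb R^d$, and $\mu\ge\lambda_n$ such that

$$\|v\|+\mu^{1/2}J(v)^{1/2}\lesssim c_0n^{-1/2},\qquad J(\bar g_0,v)\gtrsim c_0n^{-1/2}\mu^{(q-1)/2},\tag{29}$$

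where $c_0>0$ is a small constant.

If $q=1$, and for the one-parameter family with any $q$, take $v=c_0n^{-1/2}\bar g_0$ and $\mu=1$.

Otherwise let $j$ be the index in (6), and for a large constant $K$ put

$$\delta=\max\{n^{-1/(2s)},K\lambda_n^{1/(2m)}\},\qquad\mu=\delta^{2m}.$$

Choose $\varphi\in C_c^\infty(-1,1)$ equal to $\rho^j/j!$ near zero, and set

$$v(y,\rho)=c_0(n\delta)^{-1/2}\,N_jg_0(y)\,\varphi(\rho/\delta).$$

Then $\|v\|_{H^k(\mathbb R^d)}\lesssim c_0n^{-1/2}\delta^{-k}$ for integers $k\geq0$, and by interpolation for real $k\ge0$. Thus $g_0+v\in\mathcal G$ if $c_0$ is small, and Lemma 1 gives the first part of (29). By (5),

$$J(\bar g_0,v)=c_0n^{-1/2}\left[\delta^{-j-1/2}\int_{\partial\Omega}(N_jg_0)^2+O(1)\right].$$

Since $\delta^{-j-1/2}=\mu^{(q-1)/2}$, this gives the second part. For large $n$ the constants in (29) do not depend on $K$.

In every case $\zeta^2=\zeta(\mu)^2\asymp R_nn^{-1-\eta}$, with the exponent stated in the theorem.

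Next let $u\in U_0$, and let $f$ be the function of least $J$ that interpolates the vector $S^2g_0$. It is $J$-orthogonal to all functions vanishing on the design. Since $W=\lambda AS^2$, it follows that $\langle Wg_0,v\rangle=\lambda J(f,v)$. The same orthogonality and (16) give

$$J(\bar g_0-f)=c_n+\sum\theta_i^2a_i[1-(1-w_i)^2]^2\le4F_n(\lambda)\lesssim\lambda_n^q .$$

Hence

$$|J(\bar g_0-f,v)|\lesssim c_0n^{-1/2}\mu^{(q-1)/2}(\lambda_n/\mu)^{q/2}.$$

If $K$ and $n$ are large, this is less than half of $J(\bar g_0,v)$. Therefore

$$\langle Wg_0,v\rangle\gtrsim\lambda_nn^{-1/2}\mu^{(q-1)/2}\asymp\zeta\qquad(u\in U_0).\tag{30}$$

For a data vector $x$, let $L_0$ and $L_1$ be the losses computed with $g_0$ and $g_0+v$. Then $L_1'-L_0'=2\langle Wx,v\rangle$. The process $\langle W\varepsilon,v\rangle$ and its derivative have variances on $U_0$ of order at most

$$n^{-1}\|Wv\|^2\le n^{-1}\lambda J(v)\lesssim n^{-2}\lambda_n/\mu=o(\zeta^2).$$

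So by (25) and (30), $L_1'-L_0'\ge c_1\zeta$ throughout $U_0$, for some $c_1>0$, with probability tending to one under $g_0$.

The two Gaussian laws $\Pr_0$ and $\Pr_1$ of $x$ have $n\|v\|^2/\sigma^2=O(1)$. They are therefore mutually contiguous, and $\int\min(d\Pr_0,d\Pr_1)$ is bounded away from zero. Let $\mathcal X$ be the set of $x$ for which $L_1'-L_0'\ge c_1\zeta$ on $U_0$ and each $L_i$ is regular relative to its own risk. By (26) and contiguity, $\mathcal X$ has probability tending to one under both laws.

On $\mathcal X$, (18) shows that the two minimizers satisfy $|u_1^*-u_0^*|\gtrsim\zeta/R_n$. Whatever value $\hat u$ the selector takes, for at least one $i\in\{0,1\}$ we then have

$$(\hat u-u_i^*)^2\gtrsim\zeta^2/R_n^2\asymp n^{-\omega-\eta},\qquad L_i(\hat u)-L_i(u_i^*)\gtrsim\zeta^2/R_n\asymp n^{-1-\eta}.$$

The probabilities of these two events, under $\Pr_0$ and $\Pr_1$ respectively, sum to at least $\int_{\mathcal X}\min(d\Pr_0,d\Pr_1)$. This is bounded away from zero, and the theorem follows. ∎

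*Proof of Corollary.* (i) We use Lepskii's method [12]. For the values $\delta_k=2^kn^{-1/(2m)}\le1$, $k\ge0$, put $\hat u_k=\log\hat\lambda_{\delta_k}$. With $h_n=n^{-1/(2m+d+1)}$, let

$$z_k=h_n^{d/2}\min\{1,h_n/\delta_k\}^{m-1/2}\log^2n .$$

These numbers are nonincreasing, and $z_k\asymp R_n^{-1}\zeta(\delta_k^{2m})\log^2n$ in class (A). Select $\hat u_{\hat k}$, where $\hat k$ is the largest $k$ such that $|\hat u_k-\hat u_l|\le2z_l$ for all $l\le k$.

Let $k_*$ be the largest index with $\delta_k\le n^{-1/(2s)}$. Apply (20), (26), (28), and (25) with $K=\log n$. They show that $|\hat u_k-u^*|\le z_k$ for all $k\le k_*$, outside an event of probability smaller than any power of $n$. Then $\hat k\ge k_*$, and so $|\hat u_{\hat k}-u^*|\le3z_{k_*}$. The regret is thus $O(R_nz_{k_*}^2)=O(n^{-1-\eta}\log^4n)$.

(ii) Let $\lambda_0=e^{u_0}$ minimize $R$, so that $L'(u_0)=X'(u_0)$. The quadratic part of $X'(u_0)$ has variance $8\sigma^4n^{-2}\sum w_i^2(1-w_i)^4$. By (13) this is at least a constant times $R_n/n$.

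When $L$ is regular, $\operatorname{reg}(\lambda_0)\gtrsim L'(u_0)^2/R_n$. Hence $E\operatorname{reg}(\lambda_0)\gtrsim1/n$. The assertion follows from Theorem 2 and the identity

$$EL(\hat\lambda)=R(\lambda_0)-E\operatorname{reg}(\lambda_0)+E\operatorname{reg}(\hat\lambda).\qquad∎$$

## 5. Final Remarks

These results concern the choice of $\lambda$ for a spline of given order. They do not improve the leading term $R_n$ of its risk, and when $s$ is large a spline of higher order estimates $g$ better. The same is true of kernel estimates, but there extra smoothness cannot improve the order of the regret. For splines, Theorems 2 and 3 show that it can do so exactly when a natural boundary condition fails.

We have found the order of the minimax regret but not its constant, and we do not claim that the logarithmic factor in the corollary is best possible. Nonsmooth boundaries, non-Gaussian errors, and loss integrated over $\Omega$ are not treated here.
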